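\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Wideband Modulation-Estimation over Gaussian Single-User and
Multiple-Access Channels:\\ The Minimum MSE up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter that is uniform on the unit interval is modulated into a signal of energy at most $\mathcal{E}$ and sent, without feedback, over $N$ uses of a Gaussian channel with noise variance $\sigma^2$. With $\gamma=\mathcal{E}/\sigma^2$ and $N$ unrestricted, the minimum mean square error (MSE) is known to be $e^{-\gamma/6+o(\gamma)}$. We prove that, for every $\gamma>0$, it lies between two absolute constant multiples of $(1+\gamma)^{-1/3}e^{-\gamma/6}$. As $\gamma\to\infty$, this order is attainable if and only if $N$ is at least of order $\gamma^2$. For the two-user Gaussian multiple-access channel (MAC) with independent uniform parameters and $N\geq2\max(\gamma_1,\gamma_2)$, we show that both users can simultaneously come within an absolute constant factor of their single-user optima. In particular, the MSE region for unrestricted $N$ is determined up to a constant factor. The converse rests on a reverse union bound, whose loss is measured by the equivocation of the signals at half their amplitude.
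\end{abstract}

\section{Introduction}

We begin with a single transmitter. It maps a parameter $U$, uniform on $[0,1)$, to a vector $\bx(U)\in\R^N$ of energy at most $\mathcal{E}$. The receiver observes this vector in additive white Gaussian noise (AWGN) of variance $\sigma^2$ and estimates $U$. The question is how small the MSE can be when both the modulator and the estimator are optimized. Let $\gamma=\mathcal{E}/\sigma^2$, let $Q$ be the standard Gaussian tail function, and let
\begin{equation}
q(\gamma)=Q\big(\sqrt{\gamma/2}\big)
\end{equation}
be the error probability for two orthogonal signals of full energy. Quantizing $U$ to $M$ levels and using $M$ orthogonal signals gives an MSE of order at most $M^{-2}+Mq(\gamma)$. For the best $M$, this is of order $q(\gamma)^{2/3}$. The main purpose of this paper is to show that no modulator, analog or digital, improves on this by more than a constant factor.

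On the Gaussian MAC, two such transmitters send independent parameters to a common receiver, and the object of study is the region of achievable MSE pairs. \"Unsal, Knopp and Merhav \cite{UKM} derived finite-energy outer bounds on this region, together with a finite-energy bound for one user. We determine, up to a constant factor, how far bounds of this kind that hold for all $N$ can be improved.

\subsection{Related Work}

The scheme above goes back to Goblick \cite{Goblick}, and its MSE is $e^{-\gamma/6+o(\gamma)}$. Successively better converses were given by Goblick, by Wyner and Ziv \cite{WynerZiv}, by Cohn \cite{Cohn} and by Burnashev \cite{Burnashev84,Burnashev85}. The last of these works is the closest to ours. It proves that the exponent $1/6$ is optimal. To our knowledge, the $o(\gamma)$ term has not been determined. Lower-order terms of particular quantization schemes were studied by Sevin\c{c} and Tuncel \cite{Sevinc}. Weinberger and Merhav \cite{Weinberger} bounded the exponent when $N$ is proportional to $\gamma$.

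The finite-energy bounds of \cite{UKM} refine the hypothesis-testing method of Ziv and Zakai \cite{ZivZakai} and Merhav \cite{Merhav}. They take as input any lower bound on the error probability of $M$ signals. The best input that holds in all dimensions is now known, since Mulgund \cite{Mulgund} has proved the weak simplex conjecture. Even with this input, the single-user bound of \cite{UKM} is below $q(\gamma)/5$, as we check in Section~\ref{sec:num}. It is therefore exponentially smaller than $q(\gamma)^{2/3}$.

Our proofs borrow several ideas. Bounding the probability of a union from below in terms of its individual events is an established technique in coding \cite{deCaen,CohenMerhav}. We compare two codes by Gaussian interpolation in the manner of Slepian \cite{Slepian}, using the identity of Guo, Shamai and Verd\'u \cite{GSV}. The case of this comparison in which one code is a contraction of the other is due to Aishwarya and Li \cite{Aishwarya}; see also Mourtada \cite{Mourtada}. Our reference code is Viterbi's orthogonal tree code \cite{Viterbi}, analyzed by Gallager's method \cite{Gallager}. The dependence on $N$ comes from a positive-definiteness inequality of Sidelnikov \cite{Sidelnikov}.

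\subsection{Contributions}

Let $D(N,\gamma)$ be the minimum single-user MSE for a uniform parameter, with the energy constraint imposed on every signal and no feedback. We prove that there are absolute constants $c,C>0$ such that, for all $N\geq1$ and $\gamma>0$,
\begin{equation}\label{eq:main}
c\,q(\gamma)^{2/3}\exp\left\{\frac{\gamma^2}{192(N+1)+12\gamma}\right\}
\leq D(N,\gamma)\leq
C\,q(\gamma)^{2/3}\exp\left\{\frac{\gamma^2}{27N}\right\}.
\end{equation}
The main contribution is the lower bound; the upper bound follows from random coding. For unrestricted $N$ and $\gamma\to\infty$, the negative logarithm of the minimum MSE is thus
\[
\frac{\gamma}{6}+\frac13\log\gamma+O(1).
\]
Moreover, order $\gamma^2$ dimensions are necessary and sufficient to attain it. The loss in the range $\gamma\ll N\ll\gamma^2$ is unbounded, although it does not affect the exponent.

Behind \eqref{eq:main} is a structural result. In every dimension and at every energy, the minimum MSE is attained, within a constant factor, by a uniform quantizer followed by a code that is evaluated by the plain union bound. We use this to show that two users with independent uniform parameters lose at most a constant factor by sharing $N\geq2\max(\gamma_1,\gamma_2)$ dimensions.

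The constant $c$ given by our proof is extremely small. The lower bound identifies the true order of the MSE, but it is not a numerical substitute for the bounds of \cite{UKM} at moderate energies.

\subsection{Outline}

Section~\ref{sec:model} fixes the models and the notation. Section~\ref{sec:single} proves the single-user results, and Section~\ref{sec:mac} treats the MAC. Section~\ref{sec:num} compares the results with the bound of \cite{UKM} and with the simplex scheme, and Section~\ref{sec:conc} concludes. The longer calculations are in the Appendix.

\section{Problem Formulation and Signal Models}\label{sec:model}

\subsection{Single-user setting}

We scale the channel so that $\sigma^2=1$. The model is
\begin{equation}\label{eq:single}
\by=\bx(U)+\bz,\qquad \|\bx(u)\|^2\leq\gamma\ \text{ for all }u,
\end{equation}
where $U$ is uniform on $[0,1)$ and $\bz\sim\mathcal{N}(0,\mathbf{I}_N)$ is independent of $U$. We define $D(N,\gamma)$ as the infimum of $\E(\hat U(\by)-U)^2$ over all measurable modulators and estimators. A randomized estimator can be replaced by its conditional mean given $\by$, so randomization at the receiver does not change the infimum.

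Let $D(\infty,\gamma)=\inf_N D(N,\gamma)$. This is also the optimum for the continuous-time channel of unlimited bandwidth. Indeed, by martingale convergence, the best estimate from the first $N$ coordinates in an orthonormal basis converges in mean square to the best estimate from all of them.

\subsection{Two-user setting}

The parameters $U_1,U_2$ are independent, uniform on $[0,1)$ and independent of the noise, and
\begin{equation}\label{eq:mac}
\by=\bx_1(U_1)+\bx_2(U_2)+\bz,\qquad \|\bx_j(u)\|^2\leq\gamma_j\ \text{ for all }u,\quad j=1,2.
\end{equation}
We write $\MSE_j=\E(\hat U_j(\by)-U_j)^2$.

\subsection{Notation}

Logarithms are natural, and $\phi$ is the standard Gaussian density. The letters $c,C$ denote positive absolute constants that may change between occurrences. Two signals at squared distance $s$ have pairwise error probability
\[
\psi(s)=Q(\sqrt{s}/2),
\]
so that $q(\gamma)=\psi(2\gamma)$. The usual Gaussian tail estimates give
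\begin{equation}\label{eq:tail}
c\leq(1+s)^{1/2}e^{s/8}\psi(s)\leq C,\qquad s\geq0.
\end{equation}
Consequently, for all $s,s'\geq0$,
\begin{align}
e^{-0.13s}&\leq C\psi(s),\label{eq:absorb}\\
\psi(s')&\leq C\psi(s)\big[e^{(s-s')/8}+e^{(s-s')/6}\big].\label{eq:shift}
\end{align}
For \eqref{eq:shift} with $s'<s$, we used $(1+s)/(1+s')\leq1+s-s'\leq Ce^{(s-s')/12}$.

Finally, let $\Lambda_d(t)=\E e^{t\Theta}$, where $\Theta$ is one coordinate of a uniform point on the unit sphere of $\R^d$. Appendix~\ref{app:sphere} shows that
\begin{equation}\label{eq:sphere}
\frac{t^2}{2(d+t)}\leq\log\Lambda_d(t)\leq\frac{t^2}{2d},\qquad t\geq0.
\end{equation}

\section{Single-User Channel}\label{sec:single}

We first prove two inequalities for finite codes. We then use them to reduce the modulation problem to a packing problem, and finally we bound the packing problem.

\subsection{A reverse union bound}

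A \emph{code} is a family $(\bx_i)_{i\in T}$ of vectors in $\R^N$, not necessarily distinct, indexed by a finite nonempty set $T$ of integers. Put $s_{ij}=\|\bx_i-\bx_j\|^2$ and let $J$ be uniform on $T$. Define
\begin{equation}
B(T)=\frac1{|T|}\sum_{i,j\in T}(i-j)^2\psi(s_{ij}),\qquad
H(T)=H\big(J\mid\tfrac12\bx_J+\bz\big).
\end{equation}
Under maximum-likelihood (ML) decoding of $\bx_J+\bz$, with ties broken uniformly at random, index $i$ is decoded as $j\neq i$ with probability at most $\psi(s_{ij})$. So $B(T)$ is the union bound on the mean square error in the index.

The quantity $H(T)$ is the equivocation at half the amplitude. It is the average over $i\in T$ of the nonnegative numbers
\begin{equation}
h_i=-\E\log\pi_i\big(\tfrac12\bx_i+\bz\big),\qquad\text{where}\quad
\pi_i(\bv)=\frac{\phi(\bv-\bx_i/2)}{\sum_{k\in T}\phi(\bv-\bx_k/2)}.
\end{equation}
Half the amplitude is relevant for the following reason. An error from $i$ to $j$ typically occurs when $\by$ resembles $(\bx_i+\bx_j)/2+\bz$. If $j$ can then be recognized from $\by-\bx_i/2$, different values of $j$ account for different outputs, and their contributions add up.

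\begin{lemma}\label{lem:reverse}
For every code and every measurable $g:\R^N\to\R$,
\begin{equation}\label{eq:reverse}
\sum_{i\in T}\E\big(g(\bx_i+\bz)-i\big)^2\geq\frac12\sum_{i,j\in T}(i-j)^2\psi(s_{ij})\,e^{-h_i-h_j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p_i(\by)=\phi(\by-\bx_i)$ and
\[
w_{ij}(\by)=\min\{p_i(\by),p_j(\by)\}\,\pi_j(\by-\bx_i/2)\,\pi_i(\by-\bx_j/2).
\]
Then $w_{ij}=w_{ji}$. Also $\sum_jw_{ij}\leq p_i$, because $\pi_i\leq1$ and $\sum_j\pi_j(\by-\bx_i/2)=1$. Hence the left side of \eqref{eq:reverse} is at least
\begin{equation}\label{eq:sym}
\sum_{i,j}\int(g-i)^2w_{ij}
=\frac12\sum_{i,j}\int\big[(g-i)^2+(g-j)^2\big]w_{ij}
\geq\frac14\sum_{i,j}(i-j)^2\int w_{ij}.
\end{equation}

Fix $i,j$ and substitute $\by=(\bx_i+\bx_j)/2+\bv$. Then
\[
\min\{p_i,p_j\}=e^{-s_{ij}/8}\,\phi(\bv)\,e^{-|\langle\bv,\bx_i-\bx_j\rangle|/2},
\]
and this function has integral $2\psi(s_{ij})$. Let $\tilde\bz$ have the corresponding normalized density, and put
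\[
F(\bv)=-\log\pi_i(\bx_i/2+\bv)-\log\pi_j(\bx_j/2+\bv).
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int w_{ij}=2\psi(s_{ij})\,\E e^{-F(\tilde\bz)}\geq2\psi(s_{ij})\,e^{-\E F(\tilde\bz)}.
\end{equation}
Since $\E F(\bz)=h_i+h_j$, it remains to show that $\E F(\tilde\bz)\leq\E F(\bz)$. This is trivial if $s_{ij}=0$.

Otherwise, let $\be$ be the unit vector along $\bx_i-\bx_j$, and let $\bz^\perp$ be the component of $\bz$ orthogonal to $\be$. Each of the two terms of $F$ is the logarithm of a sum of exponentials of affine functions, so $F$ is convex. The function
\[
f(r)=\tfrac12\E\big[F(r\be+\bz^\perp)+F(-r\be+\bz^\perp)\big]
\]
is therefore even and convex, and hence nondecreasing for $r\geq0$. The weight $\omega(r)=e^{-r\sqrt{s_{ij}}/2}$ is decreasing. With $R=|\langle\bz,\be\rangle|$, the covariance of $f(R)$ and $\omega(R)$ is thus nonpositive, and
\[
\E F(\tilde\bz)=\frac{\E[f(R)\omega(R)]}{\E\,\omega(R)}\leq\E f(R)=\E F(\bz).
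\]
Together with \eqref{eq:sym} and \eqref{eq:jensen}, this proves the lemma.
\end{proof}

The exact pairwise error probability appears in \eqref{eq:reverse}, which is why no polynomial factor will be lost. The lemma says that small estimation errors and bounded equivocation force a small union bound on most of the code. The next lemma, proved in Appendix~\ref{app:equiv}, bounds the equivocation in terms of the union bound.

\begin{lemma}\label{lem:equiv}
There is an absolute constant $K$ such that $H(T)\leq K(1+B(T))$ for every code, in every dimension.
\end{lemma}

\subsection{Reduction to a packing problem}

Call a code \emph{good} if $B(T)\leq1$. Every one-point code is good. Renumbering the indices of a good code as $1,\dots,n$, in their original order, does not increase any $|i-j|$, so the code stays good.

Let $n^*(N,\gamma)$ be the largest size of a good code in $\R^N$ whose signals have energy at most $\gamma$. It is finite, because such a code of size $n$ has $B(T)\geq\psi(4\gamma)\,n(n^2-1)/6$.

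\begin{theorem}\label{thm:packing}
For the model \eqref{eq:single} and all $N\geq1$, $\gamma>0$,
\begin{equation}
\frac{c}{n^*(N,\gamma)^2}\leq D(N,\gamma)\leq\frac{13}{12\,n^*(N,\gamma)^2}.
\end{equation}
\end{theorem}

Each of the two lemmas needs, as its hypothesis, roughly the conclusion of the other. The proof gets around this by merging good codes two at a time.

\begin{proof}
Write $n^*=n^*(N,\gamma)$. For the upper bound, divide $[0,1)$ into $n^*$ equal cells and send the cell index with a good code. Decode by ML and output the midpoint of the decoded cell. The quantization error has mean zero and is independent of the sent and decoded indices. The MSE is therefore at most $(1/12+B(T))/(n^*)^2$.

For the lower bound, fix the absolute constant
\[
\eta=\tfrac13\,e^{-6(2K+\log2)}.
\]
Consider any modulator and estimator, and suppose that their MSE is at most $\eta/(2M^2)$ for some positive integer $M$. We show that $n^*\geq M/4$.

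\emph{Step 1: sampling.} We can write $U=(I+V)/M$, with $I$ uniform on $\{0,\dots,M-1\}$ and $V$ independent and uniform on $[0,1)$. Choose $v$ such that the MSE conditioned on $V=v$ is at most $\eta/(2M^2)$. Put $\bx_i=\bx((i+v)/M)$ and $g=M\hat U-v$. By Markov's inequality, there is a set $\mathcal{I}$ of at least $M/2$ indices such that
\begin{equation}\label{eq:small}
\E\big(g(\bx_i+\bz)-i\big)^2\leq\eta\qquad\text{for all }i\in\mathcal{I}.
\end{equation}
We identify subsets of $\mathcal{I}$ with the corresponding codes.

\emph{Step 2: merging.} We claim that if $S,S'\subseteq\mathcal{I}$ are disjoint and good, then $T=S\cup S'$ contains a good subset of size at least $\frac23|T|$.

Revealing which of the two sets contains $J$ reduces the equivocation by at most $\log2$. By Lemma~\ref{lem:equiv},
\[
H(T)\leq\log2+\max\{H(S),H(S')\}\leq\log2+2K.
\]
Compute the numbers $h_i$ for the code $T$, and let $T'=\{i\in T:h_i\leq3H(T)\}$. Markov's inequality gives $|T'|\geq\frac23|T|$. Apply Lemma~\ref{lem:equiv}'s companion, Lemma~\ref{lem:reverse}, to $T$ and keep only the terms with $i,j\in T'$. By \eqref{eq:small},
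\[
\eta|T|\geq\tfrac12\,e^{-6H(T)}\,|T'|\,B(T').
\]
Hence $B(T')\leq3\eta e^{6H(T)}\leq1$, which proves the claim.

\emph{Step 3: a greedy partition.} Partition $\mathcal{I}$ into sets $S_1,S_2,\dots$, where each $S_k$ is a largest good subset of $\mathcal{I}\setminus(S_1\cup\dots\cup S_{k-1})$. This is possible because one-point codes are good. The good subset of $S_k\cup S_{k+1}$ given by Step 2 was a candidate when $S_k$ was chosen. Therefore
\[
|S_k|\geq\tfrac23\big(|S_k|+|S_{k+1}|\big),\qquad\text{that is,}\qquad|S_{k+1}|\leq\tfrac12|S_k|.
\]
Summing over $k$ gives $M/2\leq|\mathcal{I}|\leq2|S_1|\leq2n^*$, as required.

It follows that the supposition fails for $M=5n^*$. Every system thus has MSE greater than $\eta/(50(n^*)^2)$.
\end{proof}

\subsection{Lower and upper bounds on the MSE}

\begin{theorem}\label{thm:main}
For the model \eqref{eq:single}, the inequalities \eqref{eq:main} hold for all $N\geq1$ and $\gamma>0$, with absolute constants $c,C>0$.
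\end{theorem}

\begin{proof}
By Theorem~\ref{thm:packing}, it suffices to bound $n^*(N,\gamma)$.

\emph{Converse.} Take a good code indexed by $1,\dots,n$. Append the coordinate $\sqrt{\gamma-\|\bx_i\|^2}$ to each signal. No distance decreases, so the code remains good, and it now lies on the sphere of radius $\sqrt\gamma$ in $\R^{N+1}$.

Let $I,J$ be independent uniform indices and let $W=\max\{1,|I-J|\}$. Since $\psi(0)=1/2$,
\[
\E\big[W^2\psi(s_{IJ})\big]\leq\frac3{2n},\qquad
\E W^{-2/3}\leq\frac1n\Big(1+2\sum_{m=1}^{n}m^{-2/3}\Big)\leq6n^{-2/3}.
\]
H\"older's inequality, applied to $\psi^{1/4}=(W^2\psi)^{1/4}W^{-1/2}$, gives
\begin{equation}\label{eq:holder}
\big(\E\,\psi(s_{IJ})^{1/4}\big)^4\leq\E\big[W^2\psi(s_{IJ})\big]\big(\E W^{-2/3}\big)^3\leq324\,n^{-3}.
\end{equation}

We next bound the left side from below. Craig's formula \cite{Craig} states that
\[
\psi(s)=\frac1\pi\int_0^{\pi/2}e^{-s/(8\sin^2\vartheta)}\,d\vartheta.
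\]
Hence $\log\psi$ is convex, and its slope $-\lambda$ at $2\gamma$ satisfies $\lambda\geq1/8$. Since $s_{IJ}=2\gamma-2\langle\bx_I,\bx_J\rangle$, the tangent at $2\gamma$ gives
\begin{equation}\label{eq:tangent}
\E\,\psi(s_{IJ})^{1/4}\geq q(\gamma)^{1/4}\,\E e^{\lambda\langle\bx_I,\bx_J\rangle/2}.
\end{equation}
Let $\mu$ be the law of $\bx_I$ and $\nu$ the uniform law on the sphere. The kernel $e^{\lambda\langle\bx,\bx'\rangle/2}$ is positive semidefinite, and its integral against $\nu$ in either variable is the constant $\Lambda_{N+1}(\lambda\gamma/2)$. Expanding its quadratic form at $\mu-\nu$ yields
\[
\E e^{\lambda\langle\bx_I,\bx_J\rangle/2}\geq\Lambda_{N+1}(\lambda\gamma/2)\geq\Lambda_{N+1}(\gamma/16).
\]
Combining this with \eqref{eq:holder}, \eqref{eq:tangent} and \eqref{eq:sphere}, we obtain
\[
n^{-2}\geq c\,q(\gamma)^{2/3}\Lambda_{N+1}(\gamma/16)^{8/3}
\geq c\,q(\gamma)^{2/3}\exp\left\{\frac{\gamma^2}{192(N+1)+12\gamma}\right\}.
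\]

\emph{Achievability.} Draw $\bx_1,\dots,\bx_n$ independently and uniformly on the sphere of radius $\sqrt\gamma$ in $\R^N$. By \eqref{eq:shift} and \eqref{eq:sphere}, the mean $\bar\psi$ of $\psi(s_{ij})$ for $i\neq j$ satisfies
\begin{equation}\label{eq:psibar}
\bar\psi\leq Cq(\gamma)\big[\Lambda_N(\gamma/4)+\Lambda_N(\gamma/3)\big]\leq Cq(\gamma)\,e^{\gamma^2/(18N)}.
\end{equation}
The mean of $B(T)$ is at most $n^3\bar\psi$. Thus $n^*\geq\lfloor\bar\psi^{-1/3}\rfloor\geq\frac12\bar\psi^{-1/3}$, which gives the upper bound.
\end{proof}

Theorem~\ref{thm:main} and \eqref{eq:tail} immediately give the following.

\begin{corollary}\label{cor:wide}
For the model \eqref{eq:single} and every $\gamma>0$,
\begin{equation}
c\,(1+\gamma)^{-1/3}e^{-\gamma/6}\leq D(\infty,\gamma)\leq C\,(1+\gamma)^{-1/3}e^{-\gamma/6}.
\end{equation}
Along any sequence of pairs $(N,\gamma)$ with $\gamma\to\infty$, the ratio $D(N,\gamma)/D(\infty,\gamma)$ is bounded if and only if $\gamma^2/N$ is bounded.
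\end{corollary}

In particular, for unrestricted $N$ and $\delta\to0$, the normalized energy needed to reach an MSE of $\delta$ is
\[
6\log(1/\delta)-2\log\log(1/\delta)+O(1).
\]
The same order holds for many other sources, including the Gaussian one. The proof is in Appendix~\ref{app:source}.

\begin{corollary}\label{cor:source}
Let the parameter in \eqref{eq:single} instead be real-valued, with a finite eighth moment and a density that is bounded away from zero on some interval. Then its minimum MSE satisfies \eqref{eq:main}, with constants that depend only on its distribution.
\end{corollary}

\section{Multiple-Access Channel}\label{sec:mac}

Theorem~\ref{thm:packing} lets each user replace an optimal modulator, whose structure is unknown, by a good code. The interference between two good codes can be controlled by the union bound.

\begin{theorem}\label{thm:mac}
Consider the MAC \eqref{eq:mac} with $\gamma_1,\gamma_2>0$.
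\begin{enumerate}
\item[(a)] For every $N$, every system has $\MSE_j\geq D(N,\gamma_j)\geq c\,q(\gamma_j)^{2/3}$ for $j=1,2$.
\item[(b)] If $N\geq2\max(\gamma_1,\gamma_2)$, there is a system with $\MSE_j\leq C\,D(N,\gamma_j)$ for both $j=1,2$.
\item[(c)] If $N\geq(1+\max(\gamma_1,\gamma_2))^2$, there is a system with $\MSE_j\leq C\,q(\gamma_j)^{2/3}$ for both $j=1,2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), reveal the other user's parameter to the receiver and apply Theorem~\ref{thm:main}. Part (c) follows from (b) and Theorem~\ref{thm:main}.

For (b), let $n_j=n^*(N,\gamma_j)$, and let $(\ba_i)_{i=1}^{n_1}$ and $(\bb_k)_{k=1}^{n_2}$ be corresponding good codes. The users quantize uniformly and send $\ba_i$ and $O\bb_k$, where $O$ is an orthogonal matrix. The receiver applies joint ML decoding and outputs the cell midpoints. As before, $\MSE_j\leq(1/12+B_j(O))/n_j^2$, where
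\[
B_1(O)=\frac1{n_1n_2}\sum_{i,i',k,k'}(i-i')^2\,\psi\big(\|\ba_i-\ba_{i'}+O(\bb_k-\bb_{k'})\|^2\big)
\]
and $B_2(O)$ has $(k-k')^2$ in place of $(i-i')^2$.

Draw $O$ from the Haar measure. Put $\ba=\ba_i-\ba_{i'}$ and $\bb=\bb_k-\bb_{k'}$, and note that $\|\ba\|^2\leq4\gamma_1\leq2N$. By \eqref{eq:shift} and \eqref{eq:sphere},
\begin{align*}
\E\,\psi(\|\ba+O\bb\|^2)
&\leq C\psi(\|\ba\|^2)\sum_{\lambda\in\{1/8,\,1/6\}}e^{-\lambda\|\bb\|^2}\Lambda_N\big(2\lambda\|\ba\|\|\bb\|\big)\\
&\leq C\psi(\|\ba\|^2)\sum_{\lambda\in\{1/8,\,1/6\}}e^{-(\lambda-4\lambda^2)\|\bb\|^2}
\leq C\psi(\|\ba\|^2)\,e^{-\|\bb\|^2/18}.
\end{align*}
Since the first code is good,
\begin{equation}\label{eq:cross}
\E B_1(O)\leq\frac{C}{n_2}\sum_{k,k'}e^{-\|\bb_k-\bb_{k'}\|^2/18}.
\end{equation}
For $m\geq1$ and $s\geq0$, we have
\begin{equation}\label{eq:split}
e^{-s/18}\leq m^{-4/3}+Cm^2\psi(s).
\end{equation}
Indeed, the first term suffices if $s\geq24\log m$. Otherwise $e^{-s/18}\leq m^2e^{-5s/36}$, and \eqref{eq:absorb} applies.

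The terms with $k=k'$ contribute $C$ to \eqref{eq:cross}. To the other terms we apply \eqref{eq:split} with $m=|k-k'|$. Since $\sum_m m^{-4/3}<\infty$ and the second code is good, we get $\E B_1(O)\leq C$. By symmetry, $\E B_2(O)\leq C$. Hence some $O$ has $B_1(O)+B_2(O)\leq C$. For this matrix, Theorem~\ref{thm:packing} gives $\MSE_j\leq C/n_j^2\leq C\,D(N,\gamma_j)$.
\end{proof}

When $N$ is unrestricted, the users may occupy orthogonal subspaces. The closure of the achievable region is then exactly the quadrant with corner $(D(\infty,\gamma_1),D(\infty,\gamma_2))$. This quadrant is therefore the best possible outer bound among those that, like \cite[Theorem 2]{UKM}, do not involve $N$. Corollary~\ref{cor:wide} locates its corner up to a constant factor.

\section{Numerical Comparisons}\label{sec:num}

In this section we write $q=q(\gamma)$. The single-user bound in \cite[eq.\ (15)]{UKM} is
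\[
\MSE\geq\sum_{M=2}^\infty\frac{3M-2}{12M^2(M-1)^2}\,P_{\mathrm{ZR}}(M),
\]
where $P_{\mathrm{ZR}}(M)$ is a lower bound on the error probability of $M$ signals. If it holds in all dimensions, then orthogonal signals show that $P_{\mathrm{ZR}}(M)\leq(M-1)q$. The sum is then at most
\[
\frac q{12}\sum_{M=2}^\infty\left[\frac1{M(M-1)}+\frac2{M^2}\right]=\frac q{12}\left(\frac{\pi^2}3-1\right)<\frac q5,
\]
whereas the minimum MSE is of order $q^{2/3}$.

The achievable benchmark in \cite{UKM} is a uniform quantizer followed by a regular simplex. Let $D_\triangle(\gamma)$ be its MSE with full-energy signals, ML decoding, midpoint reconstruction and the best number of levels. This scheme has the optimal order, but not the optimal constant.

\begin{proposition}\label{prop:simplex}
As $\gamma\to\infty$, we have $D_\triangle(\gamma)=(0.25+o(1))\,q^{2/3}$. On the other hand, $D(\infty,\gamma)\leq0.18\,q^{2/3}$ for all sufficiently large $\gamma$.
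\end{proposition}

\begin{proof}
The first statement is derived in Appendix~\ref{app:simplex}. For the second, let $M=\lceil1.2\,q^{-1/3}\rceil$ and $v_i=(i-\frac12)/M-\frac12$ for $i=1,\dots,M$. With $\be_0,\dots,\be_M$ orthonormal and $\gamma\geq10$, represent the $i$th quantization cell by
\[
\bx_i=\sqrt{\gamma-40v_i^2}\;\be_i+\sqrt{40}\;v_i\,\be_0 .
\]
The shared coordinate moves cells at opposite ends of the interval further apart. For $i\neq j$ we have $s_{ij}=2\gamma-80v_iv_j$, so $\psi(s_{ij})=(1+o(1))\,q\,e^{10v_iv_j}$ uniformly. The union bound gives
\[
\MSE\leq\frac1{12M^2}+(1+o(1))\,Mq\kappa,\qquad\kappa=\E\big[(V-V')^2e^{10VV'}\big],
\]
where $V,V'$ are independent and uniform on $[-\frac12,\frac12]$. Expanding the exponential,
\[
\kappa=\frac12\sum_{k\geq0}\frac{(-5/2)^k}{k!\,r_k},
\]
with $r_k=(k+1)(k+3)$ for even $k$ and $r_k=(k+2)^2$ for odd $k$. The terms alternate in sign and decrease in magnitude, and the first seven show that $\kappa<0.098$. Finally, $1/(12\cdot1.2^2)+1.2\cdot0.098<0.18$.
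\end{proof}

\section{Conclusion}\label{sec:conc}

For a uniform parameter on the AWGN channel with a peak energy constraint, no feedback and unrestricted dimension, the minimum MSE is of order $(1+\gamma)^{-1/3}e^{-\gamma/6}$. At large energy, attaining this order takes order $\gamma^2$ dimensions. Two users with independent uniform parameters can share $N\geq2\max(\gamma_1,\gamma_2)$ dimensions at the cost of a constant factor.

We have not shown that $D(\infty,\gamma)/q(\gamma)^{2/3}$ converges. Its limit points are positive and at most $0.18$. For $\gamma\ll N\ll\gamma^2$, the coefficient of $\gamma^2/N$ in the logarithm of the loss is asymptotically between $1/192$ and $1/27$, and we have not determined it.

\section{Appendix}

\subsection{Bounding the equivocation: proof of Lemma~\ref{lem:equiv}}\label{app:equiv}

We compare the given code with a tree code of bounded equivocation. Only those pairs that are closer in the given code than in the tree code will incur a cost. Let $n=|T|$.

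\emph{1) A comparison inequality.} Let $(\ba_i)_{i\in T}$ and $(\bb_i)_{i\in T}$ be two families of vectors, possibly in different dimensions, with squared distances $\alpha_{ij}$ and $\beta_{ij}$. Let $\bz,\bz'$ be independent standard Gaussian vectors in the two spaces. We claim that
\begin{equation}\label{eq:compare}
H(J\mid\ba_J+\bz)\leq H(J\mid\bb_J+\bz')+\frac1n\sum_{i,j:\ \beta_{ij}>\alpha_{ij}}e^{-\alpha_{ij}/8}.
\end{equation}
The identity of \cite{GSV} states that, for a square-integrable random vector $\bx$ independent of $\bz$,
\[
\frac d{dt}I(\bx;\sqrt t\,\bx+\bz)=\frac12\,\E\big\|\bx-\E[\bx\mid\sqrt t\,\bx+\bz]\big\|^2.
\]
For $0\leq\theta\leq1$, let $\by_\theta=(\sqrt{1-\theta}\,\ba_J+\bz,\ \sqrt\theta\,\bb_J+\bz')$. Let $J'$ be a conditionally independent copy of $J$ given $\by_\theta$. The minimum mean square errors of $\ba_J$ and $\bb_J$ given $\by_\theta$ are $\frac12\E\alpha_{JJ'}$ and $\frac12\E\beta_{JJ'}$. Applying the identity to each component of $\by_\theta$, conditionally on the other, gives
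\begin{equation}\label{eq:deriv}
-\frac d{d\theta}H(J\mid\by_\theta)=\frac14\,\E\big[\beta_{JJ'}-\alpha_{JJ'}\big].
\end{equation}
Let $f_i$ be the density of $\by_\theta$ given $J=i$. For $i\neq j$,
\[
\Pr\{J=i,J'=j\}=\frac1n\int\frac{f_if_j}{\sum_kf_k}\leq\frac1{2n}\int\sqrt{f_if_j}
=\frac1{2n}\,e^{-[\alpha_{ij}+\theta(\beta_{ij}-\alpha_{ij})]/8}.
\]
In \eqref{eq:deriv}, discard the pairs with $\beta_{ij}\leq\alpha_{ij}$ and integrate over $\theta$. Each remaining pair contributes at most $(e^{-\alpha_{ij}/8}-e^{-\beta_{ij}/8})/n$. This proves \eqref{eq:compare}.

\emph{2) The tree code.} Fix an integer $L\geq1$ with $2^L\geq n$, and an integer shift $\tau$. At level $k\in\{0,\dots,L-1\}$, assign index $i$ to the block $t_k(i)=\lfloor(i+\tau)/2^k\rfloor$. With orthonormal vectors $\be_{k,t}$, define
\[
\bb_i=\sqrt{3/2}\,\sum_{k=0}^{L-1}\be_{k,t_k(i)}.
\]
The blocks are nested. So for $i\neq j$ there is $\ell_{ij}\in\{1,\dots,L\}$ such that $i$ and $j$ lie in different blocks exactly at the levels $k<\ell_{ij}$. Then $\beta_{ij}=3\ell_{ij}$. For fixed $i$, at most $2^\ell$ indices $j$ have $\ell_{ij}=\ell$. For $\ell<L$ this holds because they share a level-$\ell$ block with $i$, and for $\ell=L$ because $n\leq2^L$.

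Given $J=i$, the negative logarithm of the posterior probability of $i$ is $\log(1+\sum_{\ell=1}^LR_\ell)$, where
\[
R_\ell=e^{-3\ell/2-G_{i,\ell}}\sum_{j:\ \ell_{ij}=\ell}e^{G_{j,\ell}},\qquad
G_{j,\ell}=\sqrt{3/2}\,\sum_{k<\ell}\langle\bz',\be_{k,t_k(j)}\rangle.
\]
Each $G_{j,\ell}$ is $\mathcal{N}(0,3\ell/2)$. The variable $G_{i,\ell}$ is independent of the sum over $j$, since they involve disjoint coordinates. For $\rho=1/25$, Jensen's inequality gives
\[
\E R_\ell^\rho\leq e^{-3\rho\ell/2+3\rho^2\ell/4}\big(2^\ell e^{3\ell/4}\big)^\rho
=e^{-\rho\ell\,[\frac34(1-\rho)-\log2]}\leq e^{-\ell/1000}.
\]
Also $\log(1+\sum_\ell R_\ell)\leq\sum_\ell\log(1+R_\ell)\leq\rho^{-1}\sum_\ell R_\ell^\rho$. Hence, for every $\tau$,
\begin{equation}\label{eq:tree}
H(J\mid\bb_J+\bz')\leq25\sum_{\ell\geq1}e^{-\ell/1000}\leq C.
\end{equation}

\emph{3) A random shift.} Let $\tau$ be uniform on $\{0,\dots,2^L-1\}$. Two consecutive integers are separated at level $k$ with probability $2^{-k}$. So $\Pr\{\ell_{ij}>k\}\leq|i-j|\,2^{-k}$ for every integer $k\geq0$, and $\Pr\{\ell_{ij}>v\}\leq2|i-j|\,2^{-v}$ for every real $v\geq0$.

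Apply \eqref{eq:compare} with $\ba_i=\bx_i/2$. Then $\alpha_{ij}=s_{ij}/4$, and the condition $\beta_{ij}>\alpha_{ij}$ reads $\ell_{ij}>s_{ij}/12$. Average over $\tau$ and use \eqref{eq:tree}. Since $(\log2)/12+1/32>0.089$, we get
\begin{equation}\label{eq:almost}
H(T)\leq C+\frac2n\sum_{i\neq j}|i-j|\,e^{-0.089s_{ij}}.
\end{equation}
For $m\geq1$ and $s\geq0$,
\[
m\,e^{-0.089s}\leq m^{-9/8}+Cm^2\psi(s).
\]
Indeed, the first term suffices if $s\geq24\log m$, because $24\cdot0.089>17/8$. Otherwise $m\leq m^2e^{-s/24}$, and \eqref{eq:absorb} applies because $0.089+1/24>0.13$. Inserting this into \eqref{eq:almost} with $m=|i-j|$ gives
\[
H(T)\leq C+4\sum_{m\geq1}m^{-9/8}+C\,B(T),
\]
which proves Lemma~\ref{lem:equiv}.

\subsection{Derivation of \eqref{eq:sphere}}\label{app:sphere}

The moments of $\Theta$ give
\[
\Lambda_d(t)=\sum_{k\geq0}\frac{(t^2/2)^k}{k!\;d(d+2)\cdots(d+2k-2)}.
\]
The upper bound follows because the product of $k$ factors in the denominator is at least $d^k$. Comparing coefficients also shows that
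\[
\Lambda_d'=\frac td\,\Lambda_{d+2},\qquad\Lambda_d=\Lambda_{d+2}+\frac td\,\Lambda_{d+2}'.
\]
Since $|\Theta|\leq1$, we have $\Lambda_{d+2}'\leq\Lambda_{d+2}$, and so $\Lambda_d'/\Lambda_d\geq t/(d+t)$. Integrating from $0$ to $t$ gives the lower bound.

\subsection{Other sources: proof of Corollary~\ref{cor:source}}\label{app:source}

Suppose that the density is at least $\delta$ on an interval of length $\Delta$. Restricting any system to this interval and rescaling shows that its MSE is at least $\delta\Delta^3D(N,\gamma)$.

For the upper bound, let $n=\lceil\bar\psi^{-1/3}\rceil$, with $\bar\psi$ as in \eqref{eq:psibar}. As quantization points $u_i$, take $0$ and, for every integer $k\geq0$ with $8^k\leq n$, the midpoints of $\lceil n8^{-k}\rceil$ equal subintervals of $[-2^k,2^k]$. There are at most $4n$ points, and $\sum_iu_i^2\leq4n$.

Let $u_I$ be a point nearest to $U$, and let $k\geq0$ be the least integer with $|U|\leq2^k$. Then
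\[
|U-u_I|\leq16^k/n\leq\max\{1,16U^4\}/n,
\]
where the point $0$ gives the first inequality when $8^k>n$. Also $|u_I|\leq2|U|$.

Assign independent random signals to the points as in the proof of Theorem~\ref{thm:main}, and decode by ML. Averaged over the signals, the MSE is at most
\[
2\E(U-u_I)^2+2\bar\psi\sum_j\E(u_I-u_j)^2\leq C(1+\E U^8)\,(n^{-2}+n\bar\psi)\leq C(1+\E U^8)\,\bar\psi^{2/3}.
\]
The claim now follows from \eqref{eq:psibar}.

\subsection{The constant of the simplex scheme}\label{app:simplex}

The ML error probability of the $M$-ary simplex is
\[
P_e(M)=\E\big[1-(1-Q(a+Z))^{M-1}\big],\qquad a^2=\frac{\gamma M}{M-1},\quad Z\sim\mathcal{N}(0,1),
\]
which increases with $M$. All wrong indices are equally likely, so the MSE equals
\begin{equation}\label{eq:simplexmse}
\frac1{12M^2}+\frac{M+1}{6M}\,P_e(M).
\end{equation}
Write $M=\mu q^{-1/3}$, and first let $\frac12\leq\mu\leq2$. Then $M=e^{\gamma/12+o(\gamma)}$ and $a^2-\gamma\to0$. Consequently, $\E\,Q(a+Z)=Q(a/\sqrt2)=(1+o(1))q$.

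The contribution of $\{Z<-0.55a\}$ to this expectation is the Gaussian measure of the convex set $\{(z,z'):z<-0.55a,\ z'>a+z\}$. This set is at squared distance $0.505a^2$ from the origin, so its measure is at most $e^{-0.2525a^2}=o(q)$. On the event $\{Z\geq-0.55a\}$, we have $MQ(a+Z)\leq Me^{-0.1a^2}\to0$.

It follows that $P_e(M)=(1+o(1))Mq$, uniformly in $\mu\in[\frac12,2]$. Thus \eqref{eq:simplexmse} equals
\[
\left(\frac1{12\mu^2}+\frac\mu6+o(1)\right)q^{2/3},
\]
and $1/(12\mu^2)+\mu/6$ has its minimum $1/4$ at $\mu=1$. For $\mu<\frac12$, the first term of \eqref{eq:simplexmse} exceeds $\frac13q^{2/3}$. For $\mu>2$, the second term is at least $(\frac13-o(1))q^{2/3}$, by the monotonicity of $P_e$. This proves the first statement of Proposition~\ref{prop:simplex}.

\begin{thebibliography}{99}

\bibitem{UKM}
A.~\"Unsal, R.~Knopp, and N.~Merhav, ``Converse bounds on modulation-estimation performance for the Gaussian multiple-access channel,'' arXiv:1609.08300, 2016.

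\bibitem{Goblick}
T.~Goblick, ``Theoretical limitations on the transmission of data from analog sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, pp.~558--567, 1965.

\bibitem{WynerZiv}
A.~Wyner and J.~Ziv, ``On communication of analog data from a bounded source space,'' \emph{Bell Syst. Tech. J.}, vol.~48, pp.~3139--3172, 1969.

\bibitem{Cohn}
D.~Cohn, ``Minimum mean square error without coding,'' Ph.D. dissertation, MIT, 1970.

\bibitem{Burnashev84}
M.~V. Burnashev, ``A new lower bound for the $\alpha$-mean error of parameter transmission over the white Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, pp.~23--34, 1984.

\bibitem{Burnashev85}
M.~V. Burnashev, ``On minimum attainable mean-square error in transmission of a parameter over a channel with white Gaussian noise,'' \emph{Probl. Inf. Transm.}, vol.~21, no.~4, pp.~247--257, 1985.

\bibitem{Sevinc}
C.~Sevin\c{c} and E.~Tuncel, ``On asymptotic analysis of energy-distortion tradeoff for low-delay transmission over Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

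\bibitem{Weinberger}
N.~Weinberger and N.~Merhav, ``Lower bounds on parameter modulation-estimation under bandwidth constraints,'' arXiv:1606.06576, 2016.

\bibitem{ZivZakai}
J.~Ziv and M.~Zakai, ``Some lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, pp.~386--391, 1969.

\bibitem{Merhav}
N.~Merhav, ``On optimum parameter modulation-estimation from a large deviations perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, pp.~7215--7225, 2012.

\bibitem{Mulgund}
A.~Mulgund, ``Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture,'' arXiv:2607.14087, 2026.

\bibitem{deCaen}
D.~de~Caen, ``A lower bound on the probability of a union,'' \emph{Discrete Math.}, vol.~169, pp.~217--220, 1997.

\bibitem{CohenMerhav}
A.~Cohen and N.~Merhav, ``Lower bounds on the error probability of block codes based on improvements on de Caen's inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~290--310, 2004.

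\bibitem{Slepian}
D.~Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol.~41, pp.~463--501, 1962.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~1261--1282, 2005.

\bibitem{Aishwarya}
G.~Aishwarya and D.~Li, ``The Kneser--Poulsen phenomena for entropy,'' preprint, 2024.

\bibitem{Mourtada}
J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.

\bibitem{Viterbi}
A.~J. Viterbi, ``Orthogonal tree codes for communication in the presence of white Gaussian noise,'' \emph{IEEE Trans. Commun. Technol.}, vol.~15, pp.~238--242, 1967.

\bibitem{Gallager}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, pp.~3--18, 1965.

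\bibitem{Sidelnikov}
V.~M. Sidelnikov, ``New bounds for densest packing of spheres in $n$-dimensional Euclidean space,'' \emph{Math. USSR-Sb.}, vol.~24, pp.~147--157, 1974.

\bibitem{Craig}
J.~W. Craig, ``A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations,'' in \emph{Proc. IEEE MILCOM}, 1991, pp.~571--575.

\end{thebibliography}
\end{document}
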